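\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Pointwise A Posteriori Error Control\\ for the Binary Mumford-Shah Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the binary Mumford-Shah model with fixed intensities, an estimate of Berkels, Effland and Rumpf bounds the area of the wrongly segmented region in terms of a duality gap $\eps$. This paper shows that the same primal-dual pair also reveals where this region can lie. For bounded images on rectangular domains, explicit inner and outer enclosures of every exact minimizer are derived. They give a computable bound for the Hausdorff error of the interface. In the plane they determine the number of connected components once this bound is below an explicit length. If the relaxed approximation grows at least linearly away from its interface, then the planar error region has width $O(\eps^{2/7})$ for bounded images and $O(\eps^{2/(7-\alpha)})$ for $C^{0,\alpha}$ images. If, in addition, the computed interface has reach bounded from below, the width is $O(\eps^{2/(n+5)})$ for bounded images in any dimension $n\ge2$. All these exponents are optimal. We also obtain an area estimator which never exceeds the earlier one and can be of higher order.
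\end{abstract}

\section{Introduction}

The two-phase, piecewise constant version of the segmentation model of Mumford and Shah \cite{MuSh} asks for a function $\chi\in BV(\Omega,\{0,1\})$ which minimizes
\begin{equation}\label{eq:E}
E[\chi]=\int_\Omega\theta_1\chi+\theta_2(1-\chi)\dd x+|\D\chi|(\Omega),\qquad \theta_i=\tfrac1\nu(c_i-u_0)^2 .
\end{equation}
Here, $\Omega\subset\R^n$, $n\geq2$, is a bounded Lipschitz domain, $u_0\in L^\infty(\Omega)$ is the image, and $\nu>0$ and $c_1\ne c_2$ are fixed. Chan, Esedoglu and Nikolova \cite{CEN} and Chambolle \cite{Ch} showed that such problems can be solved by thresholding the solution of a convex problem. Berkels, Effland and Rumpf \cite{BER} worked with the relaxation and predual
\[
E^{\rm rel}[v]=\int_\Omega v^2\theta_1+(1-v)^2\theta_2\dd x+|\D v|(\Omega),\qquad
D^{\rm rel}[q]=\int_\Omega\frac{\frac14(\dv q)^2+\theta_2\dv q-\theta_1\theta_2}{\theta_1+\theta_2}\dd x ,
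\]
where $|q|\le1$ and $q\in H_N(\dv,\Omega)$, i.e.\ $\dv q\in L^2(\Omega)$ and the normal trace of $q$ vanishes. Let $\eps=E^{\rm rel}[v]+D^{\rm rel}[q]$ be the duality gap, $\theta_0=(c_1-c_2)^2/(2\nu)$, and let $\mathrm a[v,\eta]$ be the measure of $[|v-\half|\le\eta]$. Their main result \cite[Theorem 5.1]{BER} reads
\begin{equation}\label{eq:BER}
\|\chi-\chi_{[v>\frac12]}\|_{L^1(\Omega)}\le\err_\chi:=\inf_{0<\eta<\frac12}\Big(\mathrm a[v,\eta]+\frac{\eps}{\theta_0\eta^2}\Big).
\end{equation}
If $\mathrm a[v,\eta]$ is proportional to $\eta$, the bound is of order $\eps^{1/3}$. It gives no information on the position of the wrongly segmented points outside $[|v-\half|\le\eta]$, and none on the topology of the exact segmentation.

The estimate \eqref{eq:BER} rests on the functional error bounds of Repin \cite{Re} and Bartels \cite{Ba}. This approach was developed further by Bartels and Milicevic \cite{BM}, and by Bartels and Kaltenbach \cite{BK}, who expressed the gap as a sum of primal and dual energy errors. These results concern integral error quantities. Nochetto, Siebert and Veeser \cite{NSV} introduced computable barrier sets for the free boundary of obstacle problems. Zhang et al.\ \cite{Zh} used a duality gap to certify single elements of the minimizer of a submodular function on a finite set.

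For total variation regularization, Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} and Iglesias, Mercier and Scherzer \cite{IMS} used density estimates to prove Hausdorff convergence of level sets for vanishing noise and regularization. De Castro, Duval and Petit \cite{DDP} proved that the structure of the support is stable under a non-degeneracy condition. If density estimates are combined with the $L^2$ bound behind \eqref{eq:BER}, then for $v$ growing linearly away from its interface one finds an error region of width $O(\eps^{1/(n+2)})$. In the plane this is $O(\eps^{1/4})$.

The aim of this paper is to turn \eqref{eq:BER} into a pointwise estimate with explicit constants and optimal exponents. First, we show that the gap has to be counted only on the wrongly segmented region, and that it also controls the energy excess of the truncated level sets of $v$ (see Section \ref{sec:gap}). This already gives an area estimator which is bounded by $\err_\chi$ (see Section \ref{sec:area}). Next, on rectangular domains, we bound from below the cost of excluding a ball from a minimizer (see Section \ref{sec:geo}). This leads to the main result, Theorem \ref{thm:main}, which encloses all minimizers between two computable sets (see Section \ref{sec:point}). Under the linear growth condition, the planar exponent $\frac14$ improves to $\frac2{7-\alpha}$ for $C^{0,\alpha}$ images, where $\alpha=0$ stands for bounded images. Thus, for Lipschitz images, the width is controlled at the order $\eps^{1/3}$ which \eqref{eq:BER} provides for the area. For bounded images in dimension $n$ the exponent is $\frac2{n+5}$, under an additional reach condition on the computed interface. Finally, we show that these exponents cannot be improved (see Section \ref{sec:sharp}).

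\section{Localization of the Duality Gap}\label{sec:gap}

We set $f=\theta_1-\theta_2$ and $\theta=\theta_1+\theta_2\ge\theta_0$. Up to a constant, $E[\chi_G]$ equals
\[
J[G]=P(G;\Omega)+\int_Gf\dd x ,
\]
where $P$ denotes the perimeter. Throughout, $A$ is an arbitrary minimizer of $J$, and $X[G]=J[G]-J[A]\ge0$ is the energy excess of $G$. The complement of $A$ solves the same problem for $-f$.

A pair $(v,q)$ is called \emph{admissible} if $v\in BV(\Omega)\cap L^\infty(\Omega)$, $q\in H_N(\dv,\Omega)$ and $|q|\le1$. This is no restriction in comparison with \eqref{eq:BER}. Indeed, a finite gap requires $v\in BV(\Omega)$ and $|q|\le1$, and truncating $v$ to $[0,1]$ neither increases $\err_\chi$ nor changes $[v>\half]$. We fix an admissible pair and write
\[
M=A\,\Delta\,[v>\half]
\]
for the wrongly segmented region.

For $z\in BV(\Omega)\cap L^\infty(\Omega)$, let $\nabla z$ be the density of the absolutely continuous part of $\D z$, and define
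\[
T[z]=|\D z|(\Omega)+\int_\Omega z\dv q\dd x,\qquad \tau[z]=|\nabla z|-q\cdot\nabla z\ge0 .
\]
Then
\begin{equation}\label{eq:T}
T[z]\ge\int_\Omega\tau[z]\dd x ,
\end{equation}
with equality for $z\in W^{1,1}(\Omega)$. To see this, extend $z$ to a bounded function in $BV(\R^n)$ with $|\D z|(\partial\Omega)=0$, see \cite[Proposition 3.21]{AFP}. Its mollifications $z_j$ satisfy $\int_\Omega\tau[z_j]\dd x=T[z_j]\to T[z]$ and $\nabla z_j\to\nabla z$ a.e., so Fatou's lemma applies.

We introduce the computable quantities
\[
w=\frac{\theta_2+\frac12\dv q}{\theta},\qquad g=\tau[v]+\theta(v-w)^2,\qquad \eps_s=T[v]-\int_\Omega\tau[v]\dd x\ge0 .
\]
The integrand of $D^{\rm rel}$ equals $\theta w^2-\theta_2$. Completing the square therefore gives the usual splitting of the gap into non-negative terms (cf.\ \cite{BK}),
\[
\eps=T[v]+\int_\Omega\theta(v-w)^2\dd x=\int_\Omega g\dd x+\eps_s .
\]
All our estimates involve only the \emph{reduced gap}
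\begin{equation}\label{eq:red}
\eps_*:=\int_\Omega\big(g-\theta(w-\half)^2\big)_+\dd x+\eps_s\ \le\ \eps .
\end{equation}

\begin{proposition}[Localized gap inequality]\label{prop:loc}
With $z=v-\half$ we have
\begin{multline}\label{eq:loc}
\int_M\theta z^2\dd x+\int_{-\infty}^0X\big[A\cap[z>t]\big]\dd t+\int_0^\infty X\big[A\cup[z>t]\big]\dd t\\
\le\int_M g-\theta(w-\half)^2\dd x+\eps_s\le\eps_* .
\end{multline}
\end{proposition}

\begin{proof}
We use the standard comparison by unions and intersections (cf.\ \cite{Ch}). The function $\tilde z=z_+\chi_A-z_-(1-\chi_A)$ belongs to $BV(\Omega)\cap L^\infty(\Omega)$. It vanishes on $M$ and equals $z$ elsewhere. Its superlevel set $[\tilde z>t]$ is $A\cup[z>t]$ for $t<0$ and $A\cap[z>t]$ for $t>0$. Submodularity of the perimeter gives
\[
J[G]-J[A\cup G]\ge X[A\cap G],\qquad J[G]-J[A\cap G]\ge X[A\cup G].
\]
By the coarea formula, the sum of the two $t$-integrals in \eqref{eq:loc} is therefore at most
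\[
|\D z|(\Omega)-|\D\tilde z|(\Omega)+\int_\Omega f(z-\tilde z)\dd x=T[z]-T[\tilde z]+\int_M(f-\dv q)z\dd x .
\]
We have $T[z]=T[v]$, because $\dv q$ has mean zero. Moreover, $\nabla\tilde z=\nabla v$ a.e.\ outside $M$ by the locality of approximate gradients. Hence \eqref{eq:T}, applied to $\tilde z$, yields $T[z]-T[\tilde z]\le\int_M\tau[v]\dd x+\eps_s$. Finally, $f-\dv q=-2\theta(w-\half)$, so that
\[
\tau[v]+(f-\dv q)z=g-\theta(w-\half)^2-\theta z^2 . \qedhere
\]
\end{proof}

\section{A Localized Estimate for the Area Mismatch}\label{sec:area}

In this section we drop the two excess terms in \eqref{eq:loc} and use only the localization.

\begin{theorem}[Area estimator]\label{thm:area}
For every admissible pair let
\[
\err_{\rm loc}=\inf_{k>0}\Big(\int_\Omega\Big(1+k\big(g-\theta(w-\half)^2-\theta(v-\half)^2\big)\Big)_+\dd x+k\eps_s\Big).
\]
Then every minimizer $\chi$ of \eqref{eq:E} satisfies
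\begin{equation}\label{eq:area}
\|\chi-\chi_{[v>\frac12]}\|_{L^1(\Omega)}\le\err_{\rm loc}\le\inf_{\eta>0}\Big(\mathrm a[v,\eta]+\frac{\eps_*}{\theta_0\eta^2}\Big)\le\err_\chi .
\end{equation}
If, in addition, $\eps_s=0$, $g\le\theta_0\sigma^2$ a.e.\ for some $\sigma>0$, and $\mathrm a[v,\eta]\le K\eta$ for all $\eta>0$, then $\eps_*\le2K\theta_0\sigma^3$ and $\err_{\rm loc}\le3K\sigma$.
\end{theorem}

When $\eps$ is comparable to $\sigma^2$, the last statement replaces the order $\eps^{1/3}$ by $\eps^{1/2}$. An example is given at the end of Section \ref{sec:sharp}.

\begin{proof}
Let $\psi=g-\theta(w-\half)^2-\theta z^2$. By \eqref{eq:loc}, $\int_M\psi\dd x+\eps_s\ge0$. Thus $|M|\le\int_M(1+k\psi)\dd x+k\eps_s$ for all $k>0$, which gives the first inequality. For $k=(\theta_0\eta^2)^{-1}$ we have
\[
(1+k\psi)_+\le\chi_{[|z|\le\eta]}+k\big(g-\theta(w-\half)^2\big)_+ .
\]
This gives the second inequality, and the third follows from $\eps_*\le\eps$.

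Under the additional assumptions, $|v-w|\le\sigma$ a.e., and $|w-\half|\le\sigma$ wherever the integrand in \eqref{eq:red} is positive. Hence $\eps_*\le\theta_0\sigma^2\,\mathrm a[v,2\sigma]\le2K\theta_0\sigma^3$. It remains to choose $\eta=\sigma$ in \eqref{eq:area}.
\end{proof}

\section{Geometric Estimates for Binary Minimizers}\label{sec:geo}

From now on, $\Omega$ is a rectangular box with shortest side $\ell$. Repeated reflection at its faces defines a $1$-Lipschitz folding map $\pi:\R^n\to\overline\Omega$. We write $\hat G=\pi^{-1}(G)$ and extend $f$ by $f\circ\pi$. The perimeter of $\hat G$ does not charge the mirror planes, while the perimeter of an arbitrary set is at least the sum of its relative perimeters in the copies of $\Omega$. Therefore $\hat A$ minimizes $P+\int f$ under compact perturbations in $\R^n$, and also on the torus $\T$ formed by $2^n$ copies of $\Omega$. In particular, for $\Lambda\ge\|f\|_\infty$ and bounded open sets $W$,
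\begin{equation}\label{eq:Lmin}
P(\hat A;W)\le P(G;W)+\Lambda|\hat A\Delta G|\qquad\text{whenever }\hat A\Delta G\Subset W .
\end{equation}

Let $m=n-1$, $\mu=|\D\chi_{\hat A}|$ and $\Sigma=\operatorname{supp}\mu$, and let $\omega_m$ be the volume of the unit ball in $\R^m$. We use the following classical consequences of \eqref{eq:Lmin}, see \cite[Chapters 17, 21, 28]{Ma} and \cite[\S17]{Si}.
\begin{itemize}
\item[(F1)] $\Sigma$ is a Lebesgue null set. After a modification on a null set, $\R^n\setminus\Sigma$ is the disjoint union of the open set $\hat A$ and an open set $\hat A'$, and both have boundary $\Sigma$.
\item[(F2)] $\big|\int\dv_\Sigma\xi\dd\mu\big|\le\Lambda\int|\xi|\dd\mu$ for all $\xi\in C^1_c(\R^n,\R^n)$, where $\dv_\Sigma$ is the tangential divergence.
\item[(F3)] $\liminf_{r\to0}r^{-m}\mu(B_r(x))\ge\omega_m$ for all $x\in\Sigma$.
\item[(F4)] For $n=2$, the set $\Sigma$ is an embedded one-dimensional $C^1$ manifold without boundary.
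\end{itemize}
We choose the representatives $A=\hat A\cap\overline\Omega$ and $A'=\hat A'\cap\overline\Omega$, so that $\overline A=\overline\Omega\setminus A'$. All lemmas below also hold for $A'$, with $-f$ in place of $f$.

The first lemma is an application of the mean value inequality of Michael and Simon \cite{MiSi}. We include the computation in order to obtain the constant.

\begin{lemma}[Volume of a cap]\label{lem:cap}
Let $R\|f\|_\infty\le1$ and $0<\delta\le R/2$. If the closure of $\hat A$ meets $\overline B_{R-\delta}(y)$, then
\[
|\hat A\cap B_R(y)|\ge K_nR^{\frac{n-1}2}\delta^{\frac{n+1}2},\qquad K_n=\frac{\omega_{n-1}}{10(n+1)^{n-1}} .
\]
\end{lemma}

\begin{proof}
We take $\Lambda=1/R$ and recall that $\frac2n\omega_m\le\omega_n\le2\omega_m$. If $\Sigma$ misses $\overline B_{R-\delta}(y)$, this ball lies in $\hat A$, and its volume is at least $\omega_n(R/2)^n\ge K_nR^n$. Otherwise, after a translation, $0\in\Sigma\cap\overline B_{R-\delta}(y)$.

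Removing a ball from $\hat A$ gives, for every $x$ and a.e.\ $r$,
\begin{equation}\label{eq:remove}
\mu(B_r(x))\le\Ha^m(\hat A\cap\partial B_r(x))+\Lambda|\hat A\cap B_r(x)| .
\end{equation}
Adding the same inequality for $\hat A'$, we get $\mu(B_r(0))\le(n+1)\omega_mr^m$ for $r\le R$.

Let $h_0(x)=(R^2-|x-y|^2)/(2R)$, so that $h_0(0)\ge\delta/2$. Let $h=\beta(h_0)$, where $\beta$ is smooth and convex, vanishes on $(-\infty,0]$, and satisfies $\beta'\le1$. Then $|\nabla h|\le1$ and $\dv_\Sigma\nabla h\ge-m/R$. Let $\psi$ be a smooth non-increasing cutoff which equals $1$ near $0$ and vanishes on $[1,\infty)$. For $r\le R$ set
\[
H(r)=\int h\,\psi(|x|/r)\dd\mu,\qquad \varphi(x)=\int_{|x|}^\infty\psi(t/r)\,t\dd t\in[0,r^2/2].
\]
We apply (F2) first to $\xi=h\,\psi(|x|/r)\,x$ and then to $\xi=\varphi\nabla h$, and obtain
\[
mH-rH'-\Lambda rH\le\int\nabla_\Sigma\varphi\cdot\nabla h\dd\mu\le\frac nR\int\varphi\dd\mu\le\frac{n(n+1)\omega_m}{2R}\,r^{m+2}.
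\]
Equivalently, $(e^{\Lambda r}r^{-m}H)'\ge-e^{\Lambda r}n(n+1)\omega_mr/(2R)$. We integrate from $0$ to $L=\sqrt{R\delta}/(n+1)$, use (F3), and let $\psi\to\chi_{[0,1)}$ and $\beta\to(\cdot)_+$. Since $\Lambda L\le\frac13$, this yields
\[
L^{-m}\int(h_0)_+\dd\mu\ge\omega_m\Big(e^{-1/3}\frac\delta2-\frac{n(n+1)L^2}{4R}\Big)\ge\frac{\omega_m\delta}{10}.
\]
Finally, we multiply \eqref{eq:remove} for $x=y$ by $r/R$ and integrate over $(0,R)$. This gives
\[
\int(h_0)_+\dd\mu\le\int_{\hat A\cap B_R(y)}\frac{|x-y|}R+\frac{h_0}R\dd x\le|\hat A\cap B_R(y)| ,
\]
because $t+\frac12(1-t^2)\le1$.
\end{proof}

In the plane, the radius $R$ can be replaced by a length which depends only on the data. We fix $\alpha\in[0,1]$ and $\rho>0$ such that
\begin{equation}\label{eq:rho}
\rho\le\ell,\qquad 5\rho\|f\|_\infty\le1,\qquad |f(x)-f(x')|\le\rho^{-1-\alpha}|x-x'|^\alpha\quad\text{for }x,x'\in\Omega .
\end{equation}
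For $\alpha=0$ the last condition follows from the second, so every bounded image is covered. Since $f$ is an affine function of $u_0$, such a $\rho$ exists for every $u_0\in C^{0,\alpha}(\overline\Omega)$.

The regularity part of the next lemma is well known (cf.\ Allard \cite{Al}). The reduction to a double normal is borrowed from the theory of thick knots \cite{LSDR}.

\begin{lemma}[Tangent discs]\label{lem:reach}
Let $n=2$ and assume \eqref{eq:rho}. Then $\Sigma$ is of class $C^{1,1}$, and its curvature $\kappa$ with respect to the inner normal $N$ of $\hat A$ satisfies $|\kappa|\le1/(5\rho)$. If $f$ is continuous, then $\kappa=-f$. At every point of $\Sigma$, both open tangent discs of radius $\rho$ are disjoint from $\Sigma$.
\end{lemma}

\begin{proof}
We rescale to $\rho=\frac15$ and take $\Lambda=1$. By (F4), $\Sigma$ is locally the graph of a function $\gamma$. Varying $\gamma$ shows that the derivative of $\gamma'/\sqrt{1+\gamma'^2}$ is bounded by $1$, and that $\kappa+f=0$ for continuous $f$. Consequently, through each $y\in\Sigma$ there is an arc of $\Sigma$ which is a graph over the tangent line for $|t|\le\half$, with
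\begin{equation}\label{eq:graph}
|\gamma(t)|\le1-\sqrt{1-t^2}\le\tfrac35t^2 .
\end{equation}
The largest radius for which all tangent discs miss $\Sigma$ is
\[
r=\inf_{y\ne\bar y\in\Sigma}\frac{|\bar y-y|^2}{2|N(y)\cdot(\bar y-y)|}.
\]
Suppose that $r<\frac15$. The quotient is at least $|\bar y-y|/2$, and by \eqref{eq:graph} it is at least $\frac56$ for sufficiently close points. By periodicity and compactness, the infimum is attained at some pair $y\neq\bar y$, and $r>0$. Exchanging the phases if necessary, we may assume that $\bar y$ lies on the boundary of the disc $B_r(y+rN(y))\subset\hat A$.

Parametrize $\Sigma$ by arc length with $y(0)=y$, and let $c(s)=y(s)+rN(y(s))$. Then $|c(s)-\bar y|\ge r$, with equality at $s=0$. Moreover, $\dot c=(1-r\kappa)\dot y$ with $\frac45\le1-r\kappa\le\frac65$. Hence $c(0)-\bar y$ is orthogonal to $\dot y(0)$. So $y$ and $\bar y$ are antipodal, say $y=(0,-r)$ and $\bar y=(0,r)$, and both tangents are horizontal.

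Let $\gamma_-$ and $\gamma_+$ be the graphs through these points over $[-\half,\half]$. Since $\Sigma$ is embedded, the set where they coincide is open and closed, and hence empty. Along both arcs, $\hat A$ lies on the side of the region $Q$ between them. By \eqref{eq:graph}, the two vertical sides of $Q$ have total length at most $4r+\frac35$, and $|Q|\le2r+\frac1{10}$. Removing $Q$ from $\hat A$ deletes both arcs from the boundary, and adds at most the vertical sides. Thus \eqref{eq:Lmin} gives $2\le6r+\frac7{10}$, which contradicts $r<\frac15$.
\end{proof}

The following lemma is the key to the planar estimate. It combines the lost volume with the energy excess, and it requires no regularity of the competitor.

\begin{lemma}[Cost of excluding a disc]\label{lem:cost}
Let $n=2$ and assume \eqref{eq:rho}. Let $0<\delta\le\rho$ and $0\le\lambda\le2\rho^{-1}(\delta/\rho)^\alpha$. If $x_0\in\overline A$ and $G\subset A$ is a set of finite perimeter with $|G\cap B_\delta(x_0)|=0$, then
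\[
X[G]+\lambda|A\setminus G|\ge\frac\lambda{10}\,\rho^2\Big(\frac\delta\rho\Big)^{\frac{3-\alpha}2}.
\]
\end{lemma}

\begin{proof}
We rescale to $\rho=1$, so that $|f|\le\frac15$ and $|\kappa|\le\frac15$. We work on $\T$, where $\hat J$ and $\hat X$ denote the energy and the excess. Both terms on the left are multiplied by $4$, and $\hat G$ misses $B_\delta(x_0)$ up to a null set. It thus suffices to prove
\begin{equation}\label{eq:goal}
\hat X[\hat G]+\lambda|\hat A\setminus\hat G|\ge\tfrac25\lambda\,\delta^{\frac{3-\alpha}2}.
\end{equation}

\emph{Step 1: Reduction to one regular component.}
Let $\delta'<\delta$ be so close to $\delta$ that $\lambda\le\frac{13}4\delta'^\alpha$. Suitable superlevel sets of mollifications of $\chi_{\hat G}$ are smooth closed sets $F_j$ which converge to $\hat G$ in measure and in perimeter, cf.\ \cite[Theorem 3.42]{AFP}. For large $j$ they keep a positive distance from $B_{\delta'}(x_0)$. By Sard's theorem, a small translation makes $\partial F_j$ transversal to $\Sigma$. Submodularity and minimality give
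\[
\hat X[\hat A\cap F_j]\le\hat J[F_j]-\hat J[\hat A\cup F_j]\le\hat X[F_j]\longrightarrow\hat X[\hat G].
\]
So it is enough to prove \eqref{eq:goal} with $\hat A\cap F_j$ and $\delta'$ in place of $\hat G$ and $\delta$. We rename $\delta'$ as $\delta$.

The open set $\hat A\setminus F_j$ has finitely many components $D$. They have disjoint closures and piecewise $C^1$ Lipschitz boundaries. With $S=\partial D\setminus\Sigma$, the excess $\hat X[\hat A\cap F_j]$ is the sum of the non-negative numbers
\[
C(D):=\hat X[\hat A\setminus D]=\Ha^1(S)-\Ha^1(\partial D\cap\Sigma)-\int_Df\dd x .
\]
Let $d=\dist(\cdot,\Sigma)$. By Lemma \ref{lem:reach}, $x_0$ lies in the closure of a unit disc contained in $\hat A$. The intersection of this disc with $B_\delta(x_0)$ is convex, it contains a disc of radius $\delta/2$, and the supremum of $d$ on it is at least $\delta$. Let $D$ be the component which contains this intersection. It suffices to bound $C(D)+\lambda|D|$ from below. Since $C(D)\ge0$, we have
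\begin{equation}\label{eq:conv}
C(D)+\lambda|D|\ge\frac\lambda{\lambda'}\big(C(D)+\lambda'|D|\big)\qquad\text{for all }\lambda'>0\text{ with }\lambda'\ge\lambda .
\end{equation}

\emph{Step 2: The case $\overline D\cap\Sigma=\emptyset$.}
A closed horizontal line in $\T$ has length at least $2$. If it meets $D$, then it either meets $\partial D$ twice or lies in $D$ up to one point. The heights of the lines which meet $D$ have measure at least $\delta$. Hence $\Ha^1(\partial D)+|D|\ge2\delta$, and so $C(D)+\frac65|D|\ge2\delta$. With $\lambda'=\frac{13}4$, inequality \eqref{eq:conv} gives the lower bound $\frac8{13}\lambda\delta$, which implies \eqref{eq:goal}.

\emph{Step 3: The case $\overline D\cap\Sigma\ne\emptyset$.}
Set
\[
h=\min\{1,\sup\nolimits_Dd\}\ge\delta,\qquad\beta=h^\alpha\in[h,1],\qquad\zeta=(1-\beta d)_+,\qquad\xi=\zeta\nabla d .
\]
By Lemma \ref{lem:reach}, each $x\in\hat A$ with $d(x)<1$ has a unique nearest point $y\in\Sigma$. On this set $\nabla d=N(y)$ has bounded derivatives, and $-\Delta d=\kappa/(1-d\kappa)$ a.e., with $\kappa=\kappa(y)$. If $D$ contains points with $d\ge1$, then $\beta=1$ and $\xi$ vanishes at these points. Thus $\xi$ is Lipschitz on $\overline D$. Let $\mathbf n$ be the outer normal of $D$. Since $\xi=-\mathbf n$ on $\partial D\cap\Sigma$, the divergence theorem gives
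\begin{equation}\label{eq:calib}
C(D)=\int_S1-\xi\cdot\mathbf n\dd\Ha^1-\int_Df-\dv\xi\dd x .
\end{equation}

On $D\cap[d<1]$ we have $f(x)+\kappa(y)\le\beta$. For $\alpha>0$ this follows from $\kappa=-f$ and \eqref{eq:rho}, and for $\alpha=0$ from the bounds on $f$ and $\kappa$. Therefore
\[
f-\dv\xi=\beta+(f+\kappa)+(\zeta-1)\kappa+\frac{\zeta d\kappa^2}{1-d\kappa}\le2\beta+\frac{\beta d}5+\frac d{20}\le\frac94\beta .
\]
The same bound holds on $D\cap[d\ge1]$, where $\xi=0$ and $\beta=1$.

On $S\cap[d<h]$, let $\vartheta$ be the angle between $\nabla d$ and $\mathbf n$. The Cauchy-Schwarz inequality gives
\[
1-\zeta\cos\vartheta\ge\sqrt{1-\zeta^2}\,|\sin\vartheta|\ge\sqrt{\beta d}\,|\sin\vartheta| ,
\]
and $|\sin\vartheta|$ is the modulus of the derivative of $d$ along $S$. On the rest of $S$, the integrand $1-\xi\cdot\mathbf n$ is non-negative. We apply the area formula on $S$ and the coarea formula in $D$. Since $\beta\ge\sqrt{\beta t}$ for $t\le h$, we deduce from \eqref{eq:calib} that
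\[
C(D)+\tfrac{13}4\beta|D|\ge\int_0^h\sqrt{\beta t}\,\Big(\#(S\cap[d=t])+\Ha^1(D\cap[d=t])\Big)\dd t .
\]

For $0<t<h$, the connected set $D$ meets $[d=t]$. Hence it meets one of the embedded closed curves parallel to $\Sigma$ which form $\hat A\cap[d=t]$. This curve has length at least $2$. Indeed, it is either non-contractible in $\T$, or it has total curvature at least $2\pi$ while its curvature is at most $\frac14$. As in Step 2, it meets $S$ twice or lies in $D$ up to one point. Thus the bracket is at least $2$, and
\[
C(D)+\tfrac{13}4\beta|D|\ge\tfrac43\sqrt\beta\,h^{3/2}.
\]
Now \eqref{eq:conv} with $\lambda'=\frac{13}4\beta\ge\lambda$ gives $C(D)+\lambda|D|\ge\frac{16}{39}\lambda h^{\frac{3-\alpha}2}$, which implies \eqref{eq:goal}.
\end{proof}

\section{Pointwise A Posteriori Error Estimates}\label{sec:point}

We can now state the main result. Besides the data of the model, it uses only $v$ and the number $\eps_*$. It remains true with the full gap $\eps$ in place of $\eps_*$.

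\begin{theorem}[Enclosure of all minimizers]\label{thm:main}
Let $\Omega$ be a rectangular box, let $(v,q)$ be admissible, and let $\eta>0$. Define $I^+$ and $I^-$ in one of the following two ways.
\begin{itemize}
\item[(i)] Let $n=2$ and assume \eqref{eq:rho}. Suppose that $0<\delta\le\rho$, $\theta_0\rho\eta\le(\delta/\rho)^\alpha$, and
\begin{equation}\label{eq:cond1}
\eps_*<\frac{\theta_0}{10}\,\eta^2\rho^2\Big(\frac\delta\rho\Big)^{\frac{3-\alpha}2}.
\end{equation}
Let $I^\pm$ be the set of all $x\in\overline\Omega$ such that $\pm(v-\half)\ge\eta$ a.e.\ in $B_\delta(x)\cap\Omega$.
\item[(ii)] Let $n\ge2$. Suppose that $0<2\delta\le R\le\ell$, $R\|f\|_\infty\le1$, and
\begin{equation}\label{eq:cond2}
\eps_*<2^{-n}K_n\theta_0\,\eta^2R^{\frac{n-1}2}\delta^{\frac{n+1}2}.
\end{equation}
Let $I^\pm$ be the union of the sets $\overline B_{R-\delta}(y)\cap\overline\Omega$ over all $y\in\overline\Omega$ such that $\pm(v-\half)\ge\eta$ a.e.\ in $B_R(y)\cap\Omega$.
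\end{itemize}
Then every minimizer $\chi_A$ of \eqref{eq:E} satisfies $I^+\subset A$ and $I^-\subset A'$.
\end{theorem}

In particular, up to a null set, $M$ is contained in the computable set $U=\overline\Omega\setminus(I^+\cup I^-)$. Neither uniqueness of the minimizer nor any non-degeneracy is assumed.

\begin{proof}
Let $z=v-\half$.

(i) Suppose that $x_0\in I^-\cap\overline A$. For a.e.\ $t\in(-\eta,0)$, the set $G_t=A\cap[z>t]$ has finite perimeter and misses $B_\delta(x_0)$ up to a null set. Furthermore, $\lambda_t=2\theta_0|t|$ is admissible in Lemma \ref{lem:cost}, and
\[
\int_M\theta z^2\dd x\ge\theta_0\int_A(z_-)^2\dd x\ge\int_{-\eta}^0\lambda_t|A\setminus G_t|\dd t .
\]
Proposition \ref{prop:loc} and Lemma \ref{lem:cost} yield
\[
\eps_*\ge\int_{-\eta}^0X[G_t]+\lambda_t|A\setminus G_t|\dd t\ge\frac{\theta_0\eta^2}{10}\rho^2\Big(\frac\delta\rho\Big)^{\frac{3-\alpha}2},
\]
which contradicts \eqref{eq:cond1}. Hence $I^-\subset A'$. For $I^+$ we apply the lemma to $A'$ and the sets $A'\cap[z\le t]$, $0<t<\eta$. Their excess for the problem with $-f$ is $X[A\cup[z>t]]$, which is controlled by the last integral on the left of \eqref{eq:loc}.

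(ii) Suppose that $z\le-\eta$ a.e.\ in $B_R(y)\cap\Omega$ and that $\overline A$ meets $\overline B_{R-\delta}(y)$. The map $\pi$ sends $B_R(y)$ into $B_R(y)\cap\overline\Omega$, and it is at most $2^n$-to-one there because $R\le\ell$. Thus \eqref{eq:loc} gives
\[
\eps_*\ge\theta_0\eta^2|A\cap B_R(y)|\ge2^{-n}\theta_0\eta^2|\hat A\cap B_R(y)| .
\]
By Lemma \ref{lem:cap}, this contradicts \eqref{eq:cond2}. The argument for $I^+$ is symmetric.
\end{proof}

The \emph{interface} $\Gamma(G)$ of a measurable set $G$ consists of all $x\in\overline\Omega$ such that $G$ and $\Omega\setminus G$ both have positive measure in every neighborhood of $x$. We have $\Gamma(A)=\Sigma\cap\overline\Omega$, and we write $\Gamma_v=\Gamma([v>\half])$. The second part of the next corollary is in the spirit of topological inference from offsets \cite{NSW}.

\begin{corollary}[Hausdorff error and number of components]
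In the situation of Theorem \ref{thm:main}, assume that $I^+$ and $I^-$ are non-empty. Then the Hausdorff distance of the interfaces satisfies
\[
d_H(\Gamma(A),\Gamma_v)\le\err_\Gamma:=\sup_{x\in U}\max\{\dist(x,I^+),\dist(x,I^-)\}.
\]
If $n=2$, \eqref{eq:rho} holds and $\err_\Gamma<\rho$, then $\overline A$ has as many connected components as the set $W=\{x\in\overline\Omega:\dist(x,I^+)<\rho\}$. The same holds for $\overline{A'}$ and $I^-$.
\end{corollary}

\begin{proof}
The set $\overline\Omega\setminus\Gamma(G)$ splits into two relatively open parts, on which $G$ has locally full or locally zero measure. For both $G=A$ and $G=[v>\half]$, the first part contains $I^+$ and the second contains $I^-$. Hence both interfaces lie in $U$, and every segment from $I^+$ to $I^-$ meets both of them. For $x\in U$ and $r>\err_\Gamma$, the convex set $B_r(x)\cap\overline\Omega$ contains such a segment. This proves the first claim.

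If $\err_\Gamma<\rho$, then $\overline A\subset I^+\cup U\subset W$. By Lemma \ref{lem:reach}, the nearest point projection onto the closure of $\hat A$ is well defined and continuous on $W$. Composed with $\pi$, it retracts $W$ onto $\overline A$. So different components of $\overline A$ lie in different components of $W$. Conversely, every point of $W$ is joined to $I^+\subset A$ by a segment in $W$.
\end{proof}

To express the estimates as rates, we assume that $\Gamma_v\neq\emptyset$ and that, for some $b>0$,
\begin{equation}\label{eq:steep}
|v(x)-\half|\ge b\dist(x,\Gamma_v)\qquad\text{for a.e. }x\in\Omega .
\end{equation}
This is a condition on the computed function only. The \emph{width} of the error region is
\[
\operatorname{wid}(M)=\operatorname*{ess\,sup}_{x\in M}\dist(x,\Gamma_v).
\]
Recall that a closed set has reach at least $R_0$ if every point at distance less than $R_0$ has a unique nearest point in it. In this case the distance grows with unit speed along normal rays up to length $R_0$, see \cite[Theorem 4.8]{Fe}.

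\begin{corollary}[Rates]\label{cor:rates}
Let $\Omega$ be a rectangular box, and let $(v,q)$ be admissible and satisfy \eqref{eq:steep}.
\begin{itemize}
\item[(i)] If $n=2$ and \eqref{eq:rho} holds, then $\operatorname{wid}(M)\le C\eps_*^{2/(7-\alpha)}$, with $C=C(\Omega,\theta_0,\rho,b)$.
\item[(ii)] If $n\ge2$ and $\pi^{-1}(\Gamma_v)$ has reach at least $R_0$, then $\operatorname{wid}(M)\le C\eps_*^{2/(n+5)}$. Here $C$ depends on $\Omega,\theta_0,b,R_0$ and an upper bound for $\|f\|_\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
We may assume that $\eps_*$ is small. Let $x\in\overline\Omega$ satisfy $\dist(x,\Gamma_v)\ge2\delta$. We show that $x\notin U$ once $\delta$ exceeds a multiple of the stated power of $\eps_*$.

(i) On $B_\delta(x)\cap\Omega$, the function $v-\half$ has a.e.\ one sign and modulus at least $b\delta$. Take $\eta=b'\delta$ with $b'=\min\{b,(\theta_0\rho^2)^{-1}\}$. Then $\theta_0\rho\eta\le\delta/\rho\le(\delta/\rho)^\alpha$, and \eqref{eq:cond1} reads
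\[
\eps_*<\tfrac1{10}\theta_0b'^2\rho^4(\delta/\rho)^{\frac{7-\alpha}2}.
\]

(ii) Let $R=\half\min\{R_0,\ell,\|f\|_\infty^{-1}\}$ and $\delta\le R/2$. There is $y\in\overline\Omega$ with $|x-y|\le R-\delta$ and $\dist(y,\Gamma_v)\ge R+\delta$. Indeed, either $y=x$ works, or we follow the normal ray through $x$ up to distance $R+\delta$ and apply $\pi$. On $B_R(y)\cap\Omega$, the function $v-\half$ has a.e.\ one sign and modulus at least $\eta=b\delta$. Condition \eqref{eq:cond2} becomes $\eps_*<2^{-n}K_n\theta_0b^2R^{\frac{n-1}2}\delta^{\frac{n+5}2}$.
\end{proof}

\section{Optimality of the Exponents}\label{sec:sharp}

In this section we show that neither exponent in Corollary \ref{cor:rates} can be increased, even if $\eps_*$ is replaced by the larger gap $\eps$. The examples hide a thin lens on which the exact relaxed solution is only slightly above the threshold.

\begin{proposition}[Sharpness]\label{prop:sharp}
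Let either $n=2$ and $\alpha\in[0,1]$, or $n\ge2$ and $\alpha=0$. Let $\Omega=(-1,1)^n$, $c_1=1$ and $c_2=0$. There are $\nu,\rho,b,R_0,C>0$ with the following property. For every small $\delta>0$, there are an image $u_0:\Omega\to[0,1]$ satisfying \eqref{eq:rho} and an admissible pair satisfying \eqref{eq:steep}, such that $\pi^{-1}(\Gamma_v)$ has reach at least $R_0$, the minimizer of \eqref{eq:E} is unique, and
\[
\operatorname{wid}(M)\ge\frac\delta2,\qquad\eps\le C\delta^{\,3+\frac{(n-1)(1-\alpha)}2}.
\]
\end{proposition}

The last exponent equals $\frac{7-\alpha}2$ for $n=2$, and $\frac{n+5}2$ for $\alpha=0$.

\begin{proof}
We write $x=(x',x_n)$ and $L=\delta^{(1-\alpha)/2}$. All constants are independent of $\delta$.

\emph{The dual field.} For $\alpha=1$ let $\gamma\equiv\delta$ and $p=e_n$. For $\alpha<1$ let $k=2/(1-\alpha)$ and
\[
\gamma(x')=\big(L-|x'|^2/L\big)_+^k .
\]
Then $\gamma(0)=\max\gamma=\delta$, and $|\nabla^j\gamma|\le C\gamma^{1-j/k}$ on $[\gamma>0]$ for $j=1,2,3$. In particular, $\gamma$ is bounded in $C^{1,1}$, and $|\nabla\gamma|\le1$ for small $\delta$. Let $V=\sqrt{1+|\nabla\gamma|^2}$ and $N=(-\nabla\gamma,1)/V$. Choose a smooth function $\phi:\R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
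\[
p=e_n+\phi(x_n/\gamma)(N-e_n)\ \text{ on }[\gamma>0],\qquad p=e_n\ \text{ elsewhere}.
\]
The field $p$ is continuous and $|p|\le1$. It is locally Lipschitz outside the $\Ha^{n-1}$-null set $\{x_n=0,\,|x'|=L\}$, which is removable for the divergence of a bounded field. On $[\gamma>0]$,
\[
\dv p=\phi\dv N+\frac{\phi'}\gamma\Big(\frac{x_n}\gamma\frac{|\nabla\gamma|^2}V+\frac1V-1\Big).
\]
Since $1-2/k=\alpha$, we obtain $|\dv p|\le C\gamma^\alpha$ and $|\nabla\dv p|\le C\gamma^{\alpha-1}$. Hence $\dv p$ is bounded in $C^{0,\alpha}$, or in $L^\infty$ if $\alpha=0$. To see this, use the second bound for points whose distance is at most half of the larger of their two values of $\gamma$, and the first bound otherwise.

For every $\alpha$, put $q=\zeta(x_n)p$, where $\zeta\in C_c^\infty((-1,1),[0,1])$ equals $1$ on $[-\half,\half]$. Then $q\in H_N(\dv,\Omega)$, $|q|\le1$, and $\dv q$ is bounded in the same space as $\dv p$.

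\emph{The primal functions.} With the convention $0^0=0$ and for $\delta\le\frac1{16}$, let
\[
u=\half+\delta+\tfrac14\min\{(x_n-\gamma)_+,\tfrac14\}-\tfrac14\min\{(x_n)_-,\half\}^\alpha .
\]
Let $v=u$ for $x_n>\gamma$, and $v=\min\{u,\half-\delta\}$ otherwise. Up to null sets, each non-trivial superlevel set of $u$ or $v$ is either $[x_n>t]$ with $-\half\le t\le0$, or $[x_n>\gamma+t]$ with $0\le t\le\frac14$. On the boundary of such a set in $\Omega$, the field $q$ is the inner unit normal. By the divergence theorem and the coarea formula, $T[u]=T[v]=0$.

\emph{The image.} Fix $\nu$ with $\nu\|\dv q\|_\infty\le\half$, and write $u_0=(1-y)/2$. Then $\nu f=y$ and $\nu\theta=(1+y^2)/2$. The equation $w=u$ is equivalent to
\[
y+(u-\half)(1+y^2)=\nu\dv q .
\]
Since $|u-\half|\le\frac14$, the left-hand side is increasing in $y\in[-1,1]$ with slope at least $\half$, and its range contains $[-\half,\half]$. So there is a unique solution $y\in[-1,1]$, and it is a Lipschitz function of $(u,\dv q)$. This defines $u_0$, and \eqref{eq:rho} holds with a fixed $\rho$.

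\emph{Error and gap.} The pair $(u,q)$ has gap zero, and $[u=\half]$ is a null set. By Proposition \ref{prop:loc}, $A=[u>\half]$ is the only minimizer, and it contains $[x_n>0]$. On the other hand, $[v>\half]=[x_n>\gamma]$. Thus $M$ contains $[0<x_n<\gamma]$, and $\dist(0,\Gamma_v)\ge\delta/\sqrt2$ shows that $\operatorname{wid}(M)\ge\delta/2$.

We have $|u-v|\le2\delta$. The functions $u$ and $v$ differ only in $[0\le x_n\le\gamma]$ and, for $\alpha>0$, in the layer $[-(8\delta)^{1/\alpha}<x_n<0]$. For $\alpha>0$ we have $n=2$ and $1/\alpha\ge(3-\alpha)/2$. Hence in all cases
\[
\eps=\int_\Omega\theta(u-v)^2\dd x\le C\delta^3L^{n-1}.
\]

It remains to check the assumptions on $v$. Above the graph of $\gamma$ we have $v-\half\ge\frac1{16}(x_n-\gamma)$. Below it,
\[
\half-v\ge\max\{\delta,\tfrac18(x_n)_--\delta\}\ge\tfrac1{17}\big(\delta+(x_n)_-\big).
\]
So \eqref{eq:steep} holds with $b=\frac1{17}$. The reach is bounded from below because $\gamma$ is bounded in $C^{1,1}$ and constant near the lateral faces, and the reflected copies of its graph are at distance at least $1$ from each other.
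\end{proof}

The same construction separates the two area estimators. Take $u$, $q$ and $u_0$ for $\alpha=1$ and $\delta=0$, and put $v=u-t$ with small $t>0$. Then $\eps_s=0$ and $g=\theta t^2$, and $\mathrm a[v,\eta]$ is comparable to $\eta$ for $\eta<\half$. The true area error is $2^{n+1}t$, and Theorem \ref{thm:area} gives $\err_{\rm loc}\le Ct$. In contrast, $\err_\chi\ge c\,t^{2/3}$.

\section{Conclusions}

The primal-dual pair used in \eqref{eq:BER} contains more information than a bound on the area mismatch. It gives an area estimator which is never larger and can be of higher order. On rectangular domains it also gives pointwise enclosures of all exact segmentations, with optimal exponents under the assumptions of Corollary \ref{cor:rates}.

The constants are explicit but conservative. The pointwise conditions are met only when the reduced gap is small relative to the length scale $\rho$ or $R$, and we have not tested them numerically. For $n\geq3$, the optimal exponents for H\"older continuous images, and for computed interfaces without a reach bound, are not determined here. The same applies to the case in which $c_1$ and $c_2$ are optimized together with $\chi$.

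\end{document}
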